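\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tb}{\tilde\beta}
\newcommand{\bs}{\beta^\star}
\newcommand{\sgn}{\operatorname{sign}}

\title{The price of stationarity in sparse linear regression\\ with Gaussian design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for nonconvex M-estimators are usually stated for all stationary points. We ask how strong such a guarantee can be if the loss and the penalty may be chosen freely. The setting is $s$-sparse linear regression with standard Gaussian design, a target in a known ball, and errors from an arbitrary known law $P$. Let $J(t)$ be $t^2$ times the Fisher information of $P*N(0,t^2)$. Suppose that $s$ exceeds an absolute constant, that $t$ is small compared with the radius of the ball, and that $nJ(t)\le c\,s\log(ep/s)$. We prove that then \emph{every} lower semicontinuous coercive objective which uses the data only through the residuals has, for some target and with high probability, a local minimizer at distance more than $t$ from the target. Conversely, we construct one objective all of whose stationary points lie within distance $r$ of the target as soon as $nJ(t)/s$ exceeds logarithmic terms for all $t\ge r$. For approximately sparse targets they obey a sharp oracle inequality. When $s$ is polynomially smaller than $p$ and the other parameters are polynomial in $p$, the two conditions differ by one logarithmic factor, and only by a constant under a doubling condition on $P$. As a consequence, stationary points can be unavoidably worse than global minimizers. If a fraction $\alpha$ of otherwise Gaussian errors vanishes, a global minimizer is exact with order $s/\alpha$ observations, but no such objective has all its local minimizers beat the Lasso rate before $n$ is of order $\alpha^{-4/3}s\log(ep/s)$.

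\medskip\noindent\textbf{Keywords:} Fisher information, local minima, lower bounds, sharp oracle inequality, sparse robust regression, stationary points.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
A descent algorithm applied to a nonconvex objective returns a stationary point. This is why guarantees for nonconvex M-estimators are formulated for all stationary points at once. Elsener and van de Geer \cite{EvdG} showed that strong convexity of the population risk near the target, together with an empirical process condition, gives the stationary points in that region sharp oracle inequalities of the kind known for the global minimizer.

Such results are sufficient conditions for a given objective, and they leave two questions open. Does it ever cost anything to replace the global minimizer by an arbitrary stationary point? And if an objective has bad local minima, could a better loss or penalty have removed them? We study both questions in the linear model
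\begin{equation}\label{model}
Y_i=X_i\beta^0+\eps_i,\qquad X_i^T\sim N(0,I_p),\qquad \eps_i\sim P,\qquad i=1,\dots,n,
\end{equation}
where all $X_i$ and $\eps_i$ are independent and $n,p\ge2$. The law $P$ is known but otherwise arbitrary. It need not be symmetric or have a density or moments.

The answer is given by one function of $P$. Let $f_t$ be the density of $P*N(0,t^2)$ and put
\begin{equation}\label{profile}
I(t)=\int \frac{(f_t')^2}{f_t},\qquad J(t)=t^2I(t),\qquad r_P(x)=\sup\{t>0:\ J(t)\le x\},
\end{equation}
with $\sup\emptyset=0$. We prove the following.
\begin{enumerate}
\item No objective of the form $F(Y-X\beta,\beta)$ keeps all its local minimizers within a distance smaller than $r_P(c\,s\log(ep/s)/n)$ of every $s$-sparse target (Theorem \ref{thm:lower}). We need only lower semicontinuity, compact sublevel sets, $s$ larger than an absolute constant, and a parameter space whose radius is a large multiple of this distance.
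\item For a bounded target, an explicit penalized profile likelihood keeps all its stationary points within this distance, up to logarithmic factors in the argument of $r_P$ and down to any prescribed resolution (Theorem \ref{thm:upper}). For approximately sparse targets the bound is a sharp oracle inequality.
\end{enumerate}
For regular error laws the distance is the minimax rate, so stationarity is free. For other laws, including a mixture of a Gaussian and a point mass, it is not, and no choice of loss or penalty repairs this (Section \ref{s:app}).

The idea behind the lower bound is short. Surround $\beta^0$ by a polytope of inradius about $t$ and minimize the objective outside it. Either this produces a local minimizer far from $\beta^0$, or the minimum lies on a facet. In the second case it is also the minimum over a whole hyperplane. On that hyperplane the objective cannot see one direction of the design, which therefore acts as extra Gaussian noise of size about $t$. So the minimizer has located $\beta^0$ accurately in a regression with error density essentially $f_t$. When $J(t)$ is small, this is unlikely enough to allow a union bound over the facets.

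\subsection{Related literature}
Error bounds for all stationary points of a given nonconvex objective were obtained by Loh and Wainwright \cite{LW}, Loh \cite{Loh}, Mei, Bai and Montanari \cite{MBM}, and in \cite{EvdG}. In sparse regression they give the rate $\sqrt{s\log p/n}$ under curvature conditions, for designs more general than ours. Montanari and Saeed \cite{MS} use the Kac--Rice formula to give sufficient conditions for all local minima of a given smooth loss to behave alike when $n$ is proportional to $p$.

The negative results that we know of restrict the objective. Zhang, Wainwright and Jordan \cite{ZWJ} exhibit bad local minima for least squares with coordinate-separable penalties on a specially constructed design. Celentano and Montanari \cite{CM} prove a barrier for least squares with convex penalties. Feng, Kao, Xu and Samworth \cite{FKXS} find the best convex loss in fixed dimension. Theorem \ref{thm:lower} allows loss and penalty to be nonconvex, nonsmooth and nonseparable at the same time.

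The function $J$ is not new. The equation $J(t)=p/n$ gives the error of the best convex loss for log-concave errors in Bean, Bickel, El Karoui and Yu \cite{BBEY}, and $I(t)$ drives the state evolution of approximate message passing \cite{Barbier}. Gupta, Lee, Price and Valiant \cite{GLPV} use smoothed Fisher information for location estimation in finite samples. What we add is that $J$ limits the landscape of every residual-based objective.

Two recent papers concern errors with an atom of mass $\alpha$, without sparsity. For a Gaussian law mixed with an atom, Compton and Schramm \cite{CS} give a polynomial-time estimator that succeeds when $n\gg \alpha^{-4/3}p$, up to logarithms. They also give a statistical query lower bound, and show that convex M-estimators fail when $n\ll\alpha^{-2}p$. For discrete Gaussian errors, Diakonikolas, Gao, Kane, Lafferty and Pensia \cite{DGKLP} prove a statistical query bound of order $\alpha^{-2}\sqrt p$, up to logarithms, and conjecture that the right order is $\alpha^{-2}p$. We obtain the thresholds $\alpha^{-4/3}p$ and $\alpha^{-2}p/\log(1/\alpha)$ as unconditional lower bounds for landscapes. We make no claim about general algorithms.

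Our objective combines a concomitant scale \cite{Huber} with the trimmed \cite{BCM} and capped \cite{Zhang} versions of the $\ell_1$-penalty. Its analysis starts from the classical passage from likelihood ratios to Hellinger distances \cite{vdG}. It also uses the log-convexity of Fisher information along the heat flow, due to Ledoux, Nair and Wang \cite{LNW} and based on an identity of Cheng and Geng \cite{CG}.

\subsection{Organization of the paper}
Section \ref{s:main} describes the class of objectives and states the two main theorems. Section \ref{s:app} evaluates them for specific error laws, and Section \ref{s:disc} lists their limitations. All proofs are in the appendices. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line, unless a dependence is indicated.

\section{Bounds for stationary points}\label{s:main}

\subsection{Conditions on the objective}
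Let $\cB(s,Q)=\{\beta\in\R^p:\|\beta\|_0\le s,\ \|\beta\|_2\le Q\}$ be the parameter space, and write
\[
d=s\log(ep/s).
\]

\begin{definition}\label{def:adm}
An \emph{admissible objective} consists of a closed set $\cC\supseteq\cB(s,Q)$ and a lower semicontinuous function $F:\R^n\times\cC\to\R$ such that, for every $\beta^0\in\cB(s,Q)$, the map $\beta\mapsto F(Y-X\beta,\beta)$ on $\cC$ almost surely has compact sublevel sets. Its local minimizers are those of this map relative to $\cC$.
\end{definition}

Both $F$ and $\cC$ may depend on $P,n,p,s$ and $Q$, but not on $\beta^0$. The main example is
\[
\frac1n\sum_{i=1}^n\rho(Y_i-X_i\beta)+\mathrm{pen}(\beta),
\]
where $\rho$ and $\mathrm{pen}$ are lower semicontinuous and bounded below, and either $\mathrm{pen}$ is coercive or $\cC$ is compact. This covers the losses and penalties of robust regression and robust SLOPE in \cite{EvdG}. Square-root, rank-based and trimmed losses are covered as well, since $F$ need not be a sum.

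\subsection{The information profile}
The function $I$ in \eqref{profile} is continuous and nonincreasing, and $0<J\le1$. We put $I(0)=\lim_{t\downarrow0}I(t)\in(0,\infty]$. The profile $J$ need not be monotone, so it matters that $r_P(x)$ is the \emph{largest} scale at which $J\le x$. The upper bound also involves the doubling index
\begin{equation}\label{kappa}
\kappa(t)=1+\log\frac{I(t/2)}{I(t)},\qquad\text{which satisfies}\quad 1\le\kappa(t)\le1+\log\frac4{J(t)} .
\end{equation}

\subsection{Main result: every objective has a distant local minimizer}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C,s_0>0$ with the following property. Let $P$ be any law on $\R$ and $s_0\le s\le p$. Let $0<t\le Q/C$ satisfy
\[
nJ(t)\le c\,d .
\]
Then for every admissible objective there is a target $\beta^0\in\cB(s,Ct)$ such that, with probability at least $1-e^{-cd}$, the objective has a local minimizer $\tb$ with $\|\tb-\beta^0\|_2>t$.
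\end{theorem}

\begin{remark}
Local minimizers satisfy the usual first- and second-order conditions, so the theorem applies to all common notions of stationarity. The condition involves a single scale $t$, and one may take $Q=Ct$. Hence the obstruction remains if the target is known in advance to lie in a ball of radius $Ct$.
\end{remark}

\subsection{A sharp oracle inequality at the same scale}
Fix $1\le s\le p$ and $0<r\le Q$, and put
\[
\ell=\log(pnQ/r),\qquad \delta=\frac{s\ell}{n},\qquad
\Theta=\{r(1+1/n)^k:k=0,1,\dots\}\cap[r,8\sqrt s\,Q].
\]
For $\theta\in\Theta$ and a constant $A$, define
\[
R_{n,\theta}(\beta)=-\frac1n\sum_{i=1}^n\log f_\theta(Y_i-X_i\beta),\qquad
\lambda_\theta=A\sqrt{\frac{\ell I(\theta)}{n}} .
\]
Let $\sigma_s(\beta)=\min_{|T|\le s}\|\beta_{T^c}\|_1$. Our objective is
\begin{equation}\label{obj}
\min_{\theta\in\Theta}\Big\{R_{n,\theta}(\beta)+\min\big(\lambda_\theta\sigma_s(\beta),\,15A^2\delta\big)\Big\}
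\quad\text{on}\quad \cC=\{\beta:\|\beta\|_0\le7s,\ \|\beta\|_\infty\le Q\}.
\end{equation}
It is admissible. At distance $t$ from the target the residuals have density $f_t$, and the minimum over $\theta$ selects a loss adapted to this density.

The function \eqref{obj} is the minimum of the finitely many \emph{pieces}
\[
R_{n,\theta}(\beta)+\lambda_\theta\|\beta_{T^c}\|_1\quad(|T|\le s)\qquad\text{and}\qquad R_{n,\theta}(\beta)+15A^2\delta .
\]

\begin{definition}\label{def:stat}
A point $\tb\in\cC$ is \emph{stationary} if some piece that attains the minimum at $\tb$ has derivative at least $-\lambda_\theta/2$ in every feasible coordinate direction. A signed coordinate vector is feasible if all sufficiently short steps along it stay in $\cC$.
\end{definition}

This is a weak requirement, and every local minimizer of \eqref{obj} meets it. In the next theorem $\beta^0$ need not be sparse. Note that $\|\beta-\beta^0\|_2^2$ is the prediction error in model \eqref{model}.

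\begin{theorem}\label{thm:upper}
There are absolute constants $A,B,C$ with the following property. Let $P$ be any law on $\R$ such that
\begin{equation}\label{cond}
J(t)\ge B\kappa(t)\,\delta\qquad\text{for all }t\ge r .
\end{equation}
Let $\|\beta^0\|_2\le Q$. Let $\bs$ be a fixed vector with $\|\bs\|_0\le s$ and $\|\bs\|_\infty\le Q$, put $b^\star=\|\bs-\beta^0\|_2$, and suppose that
\begin{equation}\label{oracle}
\|\bs-\beta^0\|_\infty^2\le\frac{\ell}{n\,I(\max(r,b^\star))}.
\end{equation}
Then, with probability at least $1-nP(|\eps_1|>Q)-1/p$, every stationary point $\tb$ of \eqref{obj} satisfies
\begin{equation}\label{sharp}
\|\tb-\beta^0\|_2^2\le\max\Big\{r^2,\ \|\bs-\beta^0\|_2^2+\frac{C\,s\ell}{n\,I(2b^\star)}\Big\}.
\end{equation}
If $\beta^0$ is $s$-sparse and $\bs=\beta^0$, then $\|\tb-\beta^0\|_2\le r$. On the same event, coordinate descent started at $0$ reaches a stationary point in at most $(pnQ/r)^C$ steps.
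\end{theorem}

\begin{remark}
The approximation error in \eqref{sharp} has leading constant one. Condition \eqref{oracle} asks that the oracle keep the coefficients above the noise level. For example, it holds for the oracle obtained by hard thresholding $\beta^0$ at $\sqrt{\ell/(nI(r))}$, provided that this oracle is $s$-sparse. No initial estimate is needed, and the radius $Q$ enters the error bound only through $\ell$.
\end{remark}

\subsection{The stationary radius}
Let $\mathfrak r$ be the infimum of those $r$ for which some admissible objective has the following property: for each $\beta^0\in\cB(s,Q)$, with probability at least $1/2$, all local minimizers are within distance $r$ of $\beta^0$.

\begin{corollary}\label{cor:radius}
Fix $a>1$. There are $c_a,C_a>0$, depending only on $a$, such that the following holds for every law $P$. Suppose that $s_0\le s\le p^{1-1/a}$, that $n,Q\le p^a$, and that $nP(|\eps_1|>Q)\le1/4$. Suppose also that $\delta_0=s\log p/n\le1$ and $r_P(c_a\delta_0)\le Q/C_a$. Then
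\[
r_P(c_a\delta_0)\ \le\ \mathfrak r\ \le\ \max\big\{r_P\big(C_a\delta_0\log(e/\delta_0)\big),\ p^{-a}\big\}.
\]
If $\bar\kappa=\sup_t\kappa(t)$ is finite, the factor $\log(e/\delta_0)$ may be replaced by $\bar\kappa$.
\end{corollary}

\section{Applications to specific error distributions}\label{s:app}

\subsection{Errors for which stationarity is free}
The usual information-theoretic bound involves an integral of $J$.

\begin{proposition}\label{prop:fano}
Let $P$ have finite variance, let $s_0\le s\le p$, and suppose that $n\int_0^tJ(v)\,dv/v\le cd$. Then every estimator has error at least $t/4$, with probability at least $1/2$, for some $\beta^0\in\cB(s,t)$.
\end{proposition}

Thus, if $\bar\kappa<\infty$ and $\int_0^tJ(v)\,dv/v$ is of the order of $J(t)$ as $t\to0$, stationary points can match the best estimator. We give two examples, for fixed $P$ and small $\delta_0$, under the assumptions of Corollary \ref{cor:radius}. If $P$ has finite variance and finite Fisher information $I(0)$, then $J(t)\sim I(0)t^2$, and both $\mathfrak r$ and the minimax rate are of order $\sqrt{s\log p/n}$. If $P$ is uniform on $[-1,1]$, then $J(t)\asymp\min(t,1)$, and both are of the smaller order $s\log p/n$.

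\subsection{Gaussian errors with an atom}
When $P$ has an atom, a global minimizer can be exact.

\begin{lemma}\label{lem:global}
Suppose that $P(\{0\})=\alpha>0$, $n\ge8s/\alpha$ and $\beta^0\in\cB(s,Q)$. With probability at least $1-e^{-\alpha n/8}$, the admissible objective $\|Y-X\beta\|_0$ on $\cB(s,Q)$ has $\beta^0$ as its unique global minimizer.
\end{lemma}

Let $P_\alpha$ put mass $\alpha\le1/2$ at $0$ and mass $1-\alpha$ on $N(0,1)$. This is the planted regression model of \cite{CS}.

\begin{lemma}\label{lem:planted}
For $P=P_\alpha$ we have $J(t)\ge1/2$ if $t\ge1$, and
\[
J(t)\asymp t^2+\frac{\alpha^2}{\alpha+t}\qquad\text{if }t\le1,
\]
with absolute constants. Hence $\inf_tJ(t)\asymp\alpha^{4/3}$ and $\bar\kappa\le C$.
\end{lemma}

\begin{corollary}\label{cor:planted}
Let $P=P_\alpha$, $s_0\le s\le p$ and $Q\ge C$.
\begin{enumerate}[i)]
\item If $d\le n\le c\,\alpha^{-4/3}d$, then every admissible objective has, for some $\beta^0\in\cB(s,Q)$ and with probability at least $1-e^{-cd}$, a local minimizer at distance at least $c\sqrt{d/n}$ from $\beta^0$.
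\item If $r\le Q$ and $n\ge C\alpha^{-4/3}s\log(pnQ/r)$, then for each $\beta^0\in\cB(s,Q)$ all stationary points of \eqref{obj} are within distance $r$ of $\beta^0$, with the probability given in Theorem \ref{thm:upper}.
\end{enumerate}
\end{corollary}

In the range $\max(d,8s/\alpha)\le n\le c\,\alpha^{-4/3}d$, a global minimizer therefore has error zero. Yet every admissible objective has a local minimizer that is no better than the Lasso rate for purely Gaussian errors.

\subsection{Integer-valued errors}
The gap is wider for the discrete Gaussian law $P(\{k\})\propto e^{-k^2/(2\sigma^2)}$, $k\in\mathbb Z$. Its atom at zero has mass $\alpha\asymp1/\sigma$ when $\sigma\ge2$.

\begin{corollary}\label{cor:integer}
Let $P$ be discrete Gaussian with $\sigma\ge2$. Let $s_0\le s\le p$, $Q\ge C\sqrt{\log\sigma}$ and $n\le c\,d\,\sigma^2/\log\sigma$. Then every admissible objective has, for some $\beta^0\in\cB(s,Q)$ and with probability at least $1-e^{-cd}$, a local minimizer at distance more than $\sqrt{\log\sigma}$ from $\beta^0$.
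\end{corollary}

By Lemma \ref{lem:global}, order $s\sigma$ observations suffice for exact recovery by a global minimizer.

\section{Discussion}\label{s:disc}
In model \eqref{model}, the accuracy that can be guaranteed for all stationary points is governed by the largest scale at which $nJ$ falls to the effective dimension. This can be far worse than the accuracy of a global minimizer. In that case the bad local minima are present for every admissible objective.

The results have limitations. The design is standard Gaussian, and the objective \eqref{obj} uses $P$, $s$ and a sparsity constraint. The lower bound concerns objectives that see the data through the residuals. Some restriction of this kind is necessary, because the squared distance to any given estimator is a convex function of $\beta$. The lower bound shows that a bad local minimizer exists, not that a particular algorithm finds it. Finally, a logarithmic gap remains for laws with $\bar\kappa=\infty$, and another one when $s$ is close to $p$.

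\appendix

\section{Properties of Gaussian convolutions}\label{app:A}
Let $\eps\sim P$ and $g\sim N(0,1)$ be independent. Write $\E_t$ for integration against $f_t$, and $h(f,q)=\|\sqrt f-\sqrt q\|_{L^2}$ for the Hellinger distance. For bounded $\Phi$,
\begin{equation}\label{hchange}
\int\Phi^2f\le2\int\Phi^2q+2\|\Phi\|_\infty^2\,h^2(f,q).
\end{equation}
Put $\psi_t=-tf_t'/f_t$. Differentiation of the convolution gives
\begin{equation}\label{tweedie}
\psi_t(x)=\E[g\mid\eps+tg=x],\qquad t\psi_t'(x)=1-\operatorname{Var}(g\mid\eps+tg=x)\le1 .
\end{equation}
Thus $J(t)=\E_t\psi_t^2\le1$, which also gives the upper bound in \eqref{kappa}. Each ratio $f_t^{(k)}/f_t$ is the conditional expectation of a polynomial in $g$. It therefore has all moments under $f_t$, locally uniformly in $t$. This justifies the integrations by parts and the differentiations below.

\begin{lemma}\label{lem:prop}
For all $t,v>0$ and $x\in\R$:
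\begin{enumerate}[i)]
\item $h^2(f_t,f_t(\cdot-x))\le x^2I(t)/4$ and $h^2(f_t,f_{\sqrt{t^2+v^2}})\le v^2I(t)/4$.
\item $\E_t\psi_t^4\le3J(t)$ and $\E_t[\psi_t^2e^{\psi_t^2/4}]\le3J(t)$.
\item $\E_t(t\psi_t')^2\le2\kappa(t)J(t)$ and $\|(\sqrt{f_t})''\|_{L^2}^2\le C\kappa(t)J(t)/t^4$.
\item If $P(|\eps|\le Q)\ge1/2$, then $\psi_t(x)^2+|t\psi_t'(x)|\le C\big(1+(|x|+Q)^2/t^2\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) The first bound follows from $\|(\sqrt{f_t})'\|_{L^2}^2=I(t)/4$. The second follows from the first by convexity of $h^2$.

ii) For $k\ge1$, integration by parts and \eqref{tweedie} give
\[
\E_t\psi_t^{2k+2}=(2k+1)\E_t[\psi_t^{2k}\,t\psi_t']\le(2k+1)\E_t\psi_t^{2k}.
\]
Hence $\E_t\psi_t^{2k+2}\le(2k+1)!!\,J(t)$. Now use $\sum_{k\ge0}(2k+1)!!/(4^kk!)=2^{3/2}$.

iii) We recall the proof of log-convexity \cite{CG,LNW}. Put $\tau=t^2$, $\mathcal I(\tau)=I(t)$ and $S=\psi_t/t$, so that $\E_t\Phi'=\E_t[\Phi S]$. Let $\mathcal D=\partial_\tau-\frac12\partial_x^2+S\partial_x$. The heat equation gives $\frac{d}{d\tau}\E_t\Phi=\E_t\mathcal D\Phi$ and $\mathcal DS=0$. Therefore
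\[
\mathcal I'=-\E_t(S')^2,\qquad \mathcal I''=\E_t[(S'')^2+2(S')^3].
\]
Let $V=S''-2SS'+S^3/3$. Applying $\E_t\Phi'=\E_t[\Phi S]$ to $\Phi=SS',\,S^3,\,S(S')^2,\,S^3S'$ and $S^5$ yields
\[
\E_t[SV]=\mathcal I',\qquad \E_tV^2=\mathcal I''-\E_tS^6/45 .
\]
By Cauchy--Schwarz, $(\mathcal I')^2\le\mathcal I\,\mathcal I''$, so $\log\mathcal I$ is convex. Comparing its slope at $\tau$ with the chord over $[\tau/4,\tau]$ gives
\[
\E_t(t\psi_t')^2=-\tau^2\mathcal I'(\tau)\le\tfrac43J(t)\log\big(I(t/2)/I(t)\big).
\]
The second claim follows from $(\sqrt{f_t})''=\sqrt{f_t}\,(S^2/4-S'/2)$ and ii).

iv) We have $\E[e^{g^2/4}\mid\eps+tg=x]=\sqrt2f_{\sqrt2t}(x)/f_t(x)\le2e^{(|x|+Q)^2/(2t^2)}$. Apply Jensen's inequality and \eqref{tweedie}.
\end{proof}

\begin{lemma}\label{lem:chi}
For $\Gamma>1$ and $x\in\R$,
\[
\chi^2\big(f_t(\cdot-xt)\,\|\,f_{\Gamma t}\big)\le2\Gamma(x^2+\Gamma^2)\,e^{x^2/(2(\Gamma^2-1))}J(t).
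\]
\end{lemma}

\begin{proof}
The ratio of the $N(xt,t^2)$ density to the $N(0,\Gamma^2t^2)$ density is at most $\Lambda=\Gamma e^{x^2/(2(\Gamma^2-1))}$. This bound survives convolution with $P$. Hence $\chi^2\le(1+\sqrt\Lambda)^2h^2\le4\Lambda h^2$, where $h$ is the Hellinger distance between the two densities. By Lemma \ref{lem:prop} i) and the triangle inequality, $h^2\le(x^2+\Gamma^2)J(t)/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\emph{Step 1: targets and directions.}
There are an absolute constant $c_0>0$ and a set $\cV_0$ of $N\ge e^{c_0d}$ unit vectors that are $s$-sparse and have pairwise distances at least $1/2$. This is the Varshamov--Gilbert bound: use \cite[Lemma 4.10]{Massart} if $s\le p/4$, and sign vectors on $s$ fixed coordinates \cite[Lemma 4.7]{Massart} otherwise.

Fix an integer $K$ with $\log(5eK)/K\le c_0/8$. Assume $s\ge K$ and put $k=\lfloor s/K\rfloor\ge s/(2K)$. For each set of $k$ coordinates take a $1/2$-net of the unit sphere supported there, with at most $5^k$ points. Let $W$ be the union of these nets. Then
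\begin{equation}\label{Wsize}
\log|W|\le k\log(5ep/k)\le(s/K)\log(5eKp/s)\le c_0d/8 .
\end{equation}
Let $\|x\|_{(k)}$ be the Euclidean norm of the $k$ entries of $x$ that are largest in absolute value. Then $\max_{w\in W}w^Tx\ge\|x\|_{(k)}/2$.

Put $D=40\sqrt K$ and $\cV=Dt\,\cV_0$. With $C\ge D$ in the theorem, $\cV\subseteq\cC$.

\medskip\emph{Step 2: disjoint polytopes.}
For $\beta^0\in\cV$ and $w\in W$, let $a_w(\beta^0)$ be the unique multiple of $t$ in $[w^T\beta^0+t,\ w^T\beta^0+2t)$. Only $2D+5$ values can occur. Define
\[
\Pi(\beta^0)=\{\beta:\ w^T\beta\le a_w(\beta^0)\ \text{for all }w\in W\}.
\]
This set contains the closed ball of radius $t$ around $\beta^0$, and its points satisfy $\|\beta-\beta^0\|_{(k)}\le4t$. If $\Pi(\beta^0)$ meets $\Pi(\beta^1)$, then $\|\beta^0-\beta^1\|_{(k)}\le8t$. The difference has at most $2s\le4Kk$ nonzero entries, so $\|\beta^0-\beta^1\|_2\le16\sqrt K\,t<Dt/2$. Hence the polytopes $\Pi(\beta^0)$, $\beta^0\in\cV$, are pairwise disjoint.

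\medskip\emph{Step 3: reduction to hyperplanes.}
Let $\hat M_{w,a}$ be the set of minimizers of the objective over $\cC\cap\{\beta:w^T\beta=a\}$. Define the events
\[
\mathcal A_{w,a}(\beta^0)=\{\emptyset\ne\hat M_{w,a}\subseteq\Pi(\beta^0)\}.
\]
They are built from projections of Borel sets, so they are universally measurable. For fixed $(w,a)$ they are disjoint as $\beta^0$ ranges over $\cV$, by Step 2.

Let $\beta^0\in\cV$ be the target. The set
\[
\cC_{\rm out}=\cC\cap\bigcup_{w\in W}\{\beta:\ w^T\beta\ge a_w(\beta^0)\}
\]
is closed. It is nonempty because it contains the other points of $\cV$. So the objective almost surely attains its minimum on $\cC_{\rm out}$. A minimizer outside the closed set $\Pi(\beta^0)$ is a local minimizer relative to $\cC$, and its distance from $\beta^0$ exceeds $t$.

Call it a \emph{failure} if there is no local minimizer at distance more than $t$. In that case all minimizers over $\cC_{\rm out}$ lie in $\Pi(\beta^0)$. Any one of them lies on a hyperplane $w^T\beta=a$ with $w\in W$ and $a=a_w(\beta^0)$. The intersection of this hyperplane with $\cC$ is contained in $\cC_{\rm out}$. Hence $\hat M_{w,a}$ is nonempty and consists of minimizers over $\cC_{\rm out}$. We have shown
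\begin{equation}\label{fail}
\PP_{\beta^0}(\text{failure})\le\sum_{w\in W}\PP_{\beta^0}\big(\mathcal A_{w,a_w(\beta^0)}(\beta^0)\big).
\end{equation}

\emph{Step 4: a hyperplane sees smoothed errors.}
Fix $(w,a)$, and put $X^\perp=X(I_p-ww^T)$ and $Z=Y-aXw$. On the hyperplane, $Y-X\beta=Z-X^\perp\beta$. So $\hat M_{w,a}$ is a function of $(X^\perp,Z)$.

If the target satisfies $a_w(\beta^0)=a$, then
\[
Z=X^\perp\beta^0+\eps-v\,Xw,\qquad v=a-w^T\beta^0\in[t,2t).
\]
The vector $Xw$ is standard Gaussian and independent of $(X^\perp,\eps)$. Given $X^\perp$, the $Z_i$ are therefore independent with densities $f_v(\cdot-X_i^\perp\beta^0)$.

Put $\Gamma^2=2D^2+7$. Let $\PP_0$ be the law under which $X^\perp$ has the same distribution and the $Z_i$ are i.i.d.\ with density $f_{\Gamma t}$, independently of $X^\perp$. The density $f_v$ is a mixture of translates of $f_t$ by $N(0,v^2-t^2)$ shifts. By convexity of $\chi^2$ and Lemma \ref{lem:chi},
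\[
\E\,\chi^2\big(f_v(\cdot-X_i^\perp\beta^0)\,\|\,f_{\Gamma t}\big)\le\E\,\chi^2\big(f_t(\cdot-\xi t)\,\|\,f_{\Gamma t}\big)\le C_1J(t).
\]
Here $\xi$ is centered Gaussian with variance at most $D^2+3=(\Gamma^2-1)/2$, and $C_1$ is an absolute constant. The likelihood ratio of $(X^\perp,Z)$ thus has second moment at most $e^{C_1nJ(t)}$ under $\PP_0$. Using Cauchy--Schwarz twice, and the disjointness of the events,
\[
\sum_{\beta^0:\,a_w(\beta^0)=a}\PP_{\beta^0}\big(\mathcal A_{w,a}(\beta^0)\big)
\le e^{C_1nJ(t)/2}\sum_{\beta^0\in\cV}\sqrt{\PP_0\big(\mathcal A_{w,a}(\beta^0)\big)}
\le e^{C_1nJ(t)/2}\sqrt N .
\]

\emph{Step 5: averaging.}
Sum over $(w,a)$ and use \eqref{Wsize} and \eqref{fail}:
\[
\frac1N\sum_{\beta^0\in\cV}\PP_{\beta^0}(\text{failure})\le(2D+5)\exp\Big(\frac{c_0d}8-\frac{c_0d}2+\frac{C_1cd}2\Big).
\]
Choose $c\le\min(c_0/8,\,c_0/(4C_1))$. Choose $s_0\ge K$ so large that $2D+5\le e^{c_0s_0/8}$ and $e^{-cs_0}<1/2$. The right-hand side is then at most $e^{-cd}$, and so is the failure probability for some $\beta^0\in\cV$. \qed

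\section{Proof of Theorem \ref{thm:upper}}
Put $r_\star=\max(r,b^\star)$ and $\cC_\star=\{\beta\in\cC:\|\beta-\beta^0\|_2\ge r_\star\}$. Points of $\cC\setminus\cC_\star$ satisfy \eqref{sharp} trivially. We may assume $P(|\eps_1|\le Q)\ge1/2$, since otherwise the probability bound is void.

\subsection{The gradient away from the target}

\begin{proposition}\label{prop:grad}
There is an absolute constant $C_0$ such that, for each $A\ge1$, the following holds if $B$ in \eqref{cond} is large enough in terms of $A$. With probability at least $1-nP(|\eps_1|>Q)-1/p$, for every $\beta\in\cC_\star$ and every $\theta$ that attains the minimum in \eqref{obj} at $\beta$,
\[
\dot R_{n,\theta}(\beta)=\gamma(\beta-\beta^0)+w,\qquad \max_{|U|\le8s}\|w_U\|_2\le C_0\sqrt{\delta I(\theta)} .
\]
Here $\gamma/I(\theta)\in[1/2,2]$. Moreover, $I(\theta)/I(t)\in[1/2,2]$ for some $t$ with $r_\star\le t\le1.1\|\beta-\beta^0\|_2$.
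\end{proposition}

\begin{proof}
Constants $C_A$ depend only on $A$. The notation $o(\cdot)$ refers to $B\to\infty$ with $A$ fixed, uniformly in everything else.

\medskip\emph{Step 1: discretization.}
The event
\[
\mathcal E_0=\{\max_i|\eps_i|\le Q,\ \max_i\|X_i\|_2^2\le2np^2\}
\]
has probability at least $1-nP(|\eps_1|>Q)-1/(2p)$. On $\mathcal E_0$, all residuals at points of the convex hull of $\cC$ are bounded by $Qe^{C\ell}$. By Lemma \ref{lem:prop} iv), the gradient and the Hessian of each $R_{n,\theta}$ are bounded there by $e^{C\ell}/r$ and $e^{C\ell}/r^2$. Also $I(\theta)\le1/r^2$, and \eqref{cond} gives $\sqrt{\delta I(\theta)}\ge\delta/\theta\ge e^{-C\ell}/r$.

Let $\mathcal N\subseteq\cC_\star$ be a net of $\cC_\star$ with mesh $re^{-C_1\ell}\le r/10$. If the absolute constant $C_1$ is large enough, then on $\mathcal E_0$ each $\beta\in\cC_\star$ has a neighbor $b\in\mathcal N$ such that, for all $\theta\in\Theta$,
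\begin{equation}\label{transfer}
\begin{gathered}
|R_{n,\theta}(\beta)-R_{n,\theta}(b)|\le\delta,\\
\|\dot R_{n,\theta}(\beta)-\dot R_{n,\theta}(b)\|_2+2I(\theta)\|\beta-b\|_2\le\sqrt{\delta I(\theta)} .
\end{gathered}
\end{equation}
The net can be chosen with $\log(|\mathcal N||\Theta|)\le Cs\ell$.

\medskip\emph{Step 2: the probabilistic bounds.}
Fix $(b,\theta)\in\mathcal N\times\Theta$, and put
\[
t=\|b-\beta^0\|_2,\qquad u=(b-\beta^0)/t,\qquad g_i=-X_iu,\qquad e_i=Y_i-X_ib=\eps_i+tg_i .
\]
The $g_i$ are standard Gaussian and independent of the errors, and $e_i$ has density $f_t$. Write $P_n$ for the average over the pairs $(e_i,g_i)$. Abbreviate
\[
\psi=\psi_\theta,\qquad J=J(\theta),\qquad \mu=t/\theta,\qquad h=h(f_t,f_\theta),\qquad L^2=8\log(J/\delta).
\]
Let $\mathcal T=\{x:|\psi(x)|>L\}$, and let $\bar\psi$ be $\psi$ clipped to $[-L,L]$. With $X^\perp=X(I_p-uu^T)$,
\begin{equation}\label{decomp}
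\dot R_{n,\theta}(b)=\gamma(b-\beta^0)+w^0,\qquad
\gamma=\frac{P_n[\psi(e)g]}{\theta t},\qquad
w^0=-\frac{(X^\perp)^T\psi(e)}{n\theta}.
\end{equation}

With probability at least $1-1/(2p)$, the following bounds hold for all pairs $(b,\theta)$ simultaneously. Each is a union bound, with failure probability $e^{-Cs\ell}$ per pair.

(a) By Markov's inequality, $P_n\Phi\le\log\E e^\Phi+C\delta$ for each of the four functions
\[
\tfrac12\log\frac{f_\theta}{f_t}(e),\qquad
\log\frac{f_\theta}{f_t}(e)+\frac{\psi(e)^2}4,\qquad
\log\frac{f_\theta}{f_t}(e)+\frac{\psi(e)^21_{\mathcal T}(e)}8,\qquad
\frac{g^21_{\mathcal T}(e)}4 .
\]

(b) Put $V=\E[\bar\psi(e)^2e^{|g|}]$. Then $\E|\bar\psi(e)g|^k\le k!\,L^{k-2}V$ for $k\ge2$. By Bernstein's inequality \cite[Theorem 2.10]{BLM},
\[
|P_n[\bar\psi(e)g]-\E[\bar\psi(e)g]|\le C(\sqrt{\delta V}+L\delta).
\]

(c) Given the errors and the $g_i$, the vector $w^0$ is centered Gaussian with covariance at most $P_n\psi(e)^2/(n\theta^2)$ times the identity. Hence
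\[
\max_{|U|\le8s}\|w^0_U\|_2\le C\sqrt{\delta\,P_n\psi(e)^2}/\theta .
\]

From now on we work on the intersection of this event with $\mathcal E_0$. We fix $\beta\in\cC_\star$, its neighbor $b$, and a $\theta$ attaining the minimum at $\beta$. Note that $r_\star\le t\le1.1\|\beta-\beta^0\|_2$.

\medskip\emph{Step 3: the selected density is close to $f_t$.}
Since $r\le t\le4\sqrt s\,Q$, there is a $\theta_1\in\Theta\cap[t,(1+1/n)t]$. The penalty lies in $[0,15A^2\delta]$, so $R_{n,\theta}(\beta)\le R_{n,\theta_1}(\beta)+15A^2\delta$. Pointwise, $f_{\theta_1}\ge(t/\theta_1)f_t$. With \eqref{transfer} we obtain
\begin{equation}\label{lik}
P_n\log\frac{f_t}{f_\theta}(e)\le(15A^2+3)\delta .
\end{equation}
The first function in (a) has $\E e^\Phi=1-h^2/2$. Therefore
\begin{equation}\label{hsmall}
h^2\le C_A\delta .
\end{equation}

Put $q_t=\sqrt{f_t}$, $q_\theta=\sqrt{f_\theta}$ and $z=q_t-q_\theta$. Integration by parts gives
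\[
\frac{I(t)}4=\langle q_t',q_\theta'\rangle-\langle q_t'',z\rangle
\le\frac{\sqrt{I(t)I(\theta)}}4+\frac{Ch\sqrt{\kappa(t)J(t)}}{t^2},
\]
by Lemma \ref{lem:prop} iii). The last term is $o(I(t))$, by \eqref{hsmall} and \eqref{cond}. The same argument applies with $t$ and $\theta$ exchanged. Hence $I(\theta)=(1+o(1))I(t)$, which means $J(t)=(1+o(1))\mu^2J$. Together with \eqref{cond} and the definition of $L$, this gives
\begin{equation}\label{small}
\kappa(\theta)\delta=o(J),\qquad L^2\delta=o(J),\qquad \delta=o(\mu^2J).
\end{equation}

\emph{Step 4: the size of the scores.}
By Lemma \ref{lem:prop} ii) and the choice of $L$,
\[
\E_\theta[e^{\psi^2/4}-1]\le J,\qquad
\E_\theta[e^{\psi^21_{\mathcal T}/8}-1]\le\delta,\qquad
\E_\theta1_{\mathcal T}\le\E_\theta[\psi^21_{\mathcal T}]\le3\delta .
\]
The second and third functions in (a), combined with \eqref{lik}, now give
\begin{equation}\label{scores}
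P_n\psi(e)^2\le4J+C_A\delta\le5J,\qquad P_n[\psi(e)^21_{\mathcal T}(e)]\le C_A\delta .
\end{equation}
By (c), $\max_{|U|\le8s}\|w^0_U\|_2\le C\sqrt{\delta I(\theta)}$, where $C$ does not depend on $A$.

\medskip\emph{Step 5: the mean of the radial derivative.}
By \eqref{tweedie}, $\E[\bar\psi(e)g]=-t\int\bar\psi f_t'$. Insert $f_t'=f_\theta'+2(q_\theta z)'+2zz'$ and integrate the middle term by parts:
\[
\E[\bar\psi(e)g]=\mu\,\E_\theta[\bar\psi\psi]+2t\int\bar\psi'q_\theta z-2t\int\bar\psi\,zz' .
\]
In the first term, $J-3\delta\le\E_\theta[\bar\psi\psi]\le J$. Since $|\bar\psi'|\le|\psi'|$ almost everywhere, Lemma \ref{lem:prop} iii) bounds the second term in absolute value by $2\mu h\sqrt{2\kappa(\theta)J}$. The third is bounded in absolute value by
\[
tLh\big(\sqrt{I(t)}+\sqrt{I(\theta)}\big)\le3\mu Lh\sqrt J .
\]
By \eqref{hsmall} and \eqref{small}, $\E[\bar\psi(e)g]=(1+o(1))\mu J$.

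\medskip\emph{Step 6: its fluctuation.}
We have $\E[\bar\psi(e)^2\exp(\pm g)]=\exp(1/2)\int\bar\psi^2f_t(\cdot\mp t)$. By Lemma \ref{lem:prop} i), $h(f_\theta,f_t(\cdot\mp t))\le h+\sqrt{J(t)}/2$. So \eqref{hchange} gives
\[
V\le C\big(J+L^2h^2+L^2J(t)\big)\le C(J+L^2\mu^2J).
\]
The deviation in (b) is thus at most $C(\sqrt{\delta J}+L\mu\sqrt{\delta J}+L\delta)$. Each of these terms is $o(\mu J)$ by \eqref{small}.

It remains to remove the clipping. By \eqref{hchange} and Lemma \ref{lem:prop} i),
\[
\E[\exp(g^2/4)1_{\mathcal T}(e)]=\sqrt2\int_{\mathcal T}f_{\sqrt2t}\le C\big(\delta+h^2+J(t)\big)\le C\mu^2J .
\]
The fourth function in (a) then gives $P_n[g^21_{\mathcal T}(e)]\le C\mu^2J$. By Cauchy--Schwarz and \eqref{scores},
\[
|P_n[(\psi-\bar\psi)(e)g]|\le C_A\sqrt\delta\,\mu\sqrt J=o(\mu J).
\]
Altogether $P_n[\psi(e)g]=(1+o(1))\mu J$. In \eqref{decomp} this reads $\gamma=(1+o(1))I(\theta)$. Finally, \eqref{transfer} carries the decomposition from $b$ to $\beta$, at the cost of adding $1$ to the constant in Step 4.
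\end{proof}

\subsection{From the gradient to the oracle inequality}
Take $A=C_0+8$, and let $\tb\in\cC_\star$ be stationary. Let $\theta$ be the scale of the piece in Definition \ref{def:stat}, and apply Proposition \ref{prop:grad}. Write $\lambda=\lambda_\theta$, so that $\lambda\sqrt s=A\sqrt{\delta I(\theta)}$. Let $S$ be the support of $\bs$, and put $v=\tb-\bs$. Then
\[
G:=\dot R_{n,\theta}(\tb)=\gamma v+w',\qquad w'=w+\gamma(\bs-\beta^0).
\]
We have $\gamma\le2I(\theta)$ and $I(\theta)\le2I(t)\le2I(r_\star)$. So \eqref{oracle} gives $\gamma\|(\bs-\beta^0)_U\|_2\le8\sqrt{\delta I(\theta)}$ for $|U|\le8s$. Hence
\begin{equation}\label{wbound}
\|w_U\|_2\le\lambda\sqrt s\quad\text{and}\quad\|w'_U\|_2\le\lambda\sqrt s\qquad\text{for }|U|\le8s .
\end{equation}
Moving a nonzero coordinate towards zero is always feasible, and $G_j=\gamma\tb_j+w_j'$ for $j\notin S$.

\medskip\emph{The piece is not the capped one.}
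Suppose it is, so that $\lambda\sigma_s(\tb)\ge15A^2\delta$. For $j\notin S$ with $\tb_j\ne0$, stationarity gives $\sgn(\tb_j)G_j\le\lambda/2$, that is, $\gamma|\tb_j|\le\lambda/2+|w_j'|$. There are at most $7s$ such indices. Summing and using \eqref{wbound}, we get $\gamma\|\tb_{S^c}\|_1\le7s\lambda$. Thus $\lambda\sigma_s(\tb)\le7s\lambda^2/\gamma\le14A^2\delta$, a contradiction.

\medskip\emph{The sparsity constraint is not binding.}
The piece is now $R_{n,\theta}(\beta)+\lambda\|\beta_{T^c}\|_1$ with $|T|\le s$. Let $U$ be the set of $j\notin S\cup T$ with $\tb_j\ne0$. For $j\in U$, stationarity gives $\sgn(\tb_j)G_j\le-\lambda/2$, which forces $|w_j'|\ge\lambda/2$. By \eqref{wbound}, $|U|\le4s$. Therefore $\|\tb\|_0\le6s$.

\medskip\emph{Comparison with the oracle.}
Every coordinate with $v_j\ne0$ can now be moved towards $\bs_j$. Stationarity gives $\sgn(v_j)G_j\le3\lambda/2$. Since $\|v\|_0\le7s$,
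\[
\gamma\,v^T(\tb-\beta^0)=G^Tv-w^Tv\le\big(\tfrac32\sqrt7+1\big)\lambda\sqrt s\,\|v\|_2\le5\lambda\sqrt s\,\|v\|_2 .
\]
Consequently
\begin{equation}\label{final}
\|\tb-\beta^0\|_2^2-(b^\star)^2=2v^T(\tb-\beta^0)-\|v\|_2^2\le\frac{25\lambda^2s}{\gamma^2}\le\frac{200A^2\delta}{I(t)} .
\end{equation}
By \eqref{cond}, $\delta/I(t)\le t^2/B$. For large $B$ the right-hand side of \eqref{final} is therefore at most $\|\tb-\beta^0\|_2^2/4$. It follows that $t\le1.1\|\tb-\beta^0\|_2\le2b^\star$, so $I(t)\ge I(2b^\star)$, and \eqref{final} gives \eqref{sharp}. If $b^\star=0$, the inequality $t\le2b^\star$ contradicts $t\ge r$. In that case $\cC_\star$ contains no stationary point.

\subsection{The number of descent steps}
Work on $\mathcal E_0$. By \eqref{tweedie}, the second derivative of $R_{n,\theta}$ along a coordinate is at most $2np^2/\theta^2$. At a nonstationary point, choose a piece attaining the minimum and a feasible coordinate direction with derivative below $-\lambda_\theta/2$. Move by $\eta=\min\{Q,\lambda_\theta\theta^2/(4np^2)\}$, stopping earlier if the coordinate reaches $0$ or $\pm Q$.

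No step increases the objective, and a full step decreases it by at least $\lambda_\theta\eta/4\ge e^{-C\ell}$. A shortened step reduces by one the number of coordinates outside $\{0,\pm Q\}$, so at most $7s$ shortened steps occur in a row. The objective is at least $\log(\sqrt{2\pi}\,r)$ everywhere. At $0$ it exceeds this value by at most $e^{C\ell}$, because $\sqrt{2\pi}\,rf_r(x)\ge\frac12e^{-(|x|+Q)^2/(2r^2)}$. The total number of steps is thus at most $e^{C\ell}$. \qed

\section{Proofs of the remaining results}

\begin{proof}[Proof of Corollary \ref{cor:radius}]
We have $d\ge s\log p/a$. If $t=r_P(c_a\delta_0)>0$, then $J(t)\le c_a\delta_0$ by continuity, and Theorem \ref{thm:lower} gives the lower bound.

Now let $r$ exceed the claimed upper bound. If $r\ge Q$, use the objective $\|\beta\|_2^2$ on $\R^p$. Otherwise $\ell\le(1+3a)\log p$. For all $t\ge r$ we have $J(t)>C_a\delta_0\log(e/\delta_0)\ge\delta_0$, so $\kappa(t)\le3\log(e/\delta_0)$ by \eqref{kappa}. Hence \eqref{cond} holds if $C_a$ is large enough. Theorem \ref{thm:upper} applies, with probability at least $3/4-1/p\ge1/2$. The argument with $\bar\kappa$ is the same.
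\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fano}]
Let $\beta^0$ be uniform on $t\cV_0$, with $\cV_0$ as in the proof of Theorem \ref{thm:lower}. Then $X_i\beta^0\sim N(0,t^2)$. The mutual information between $\beta^0$ and $(X,Y)$ is thus at most $n$ times that between $tg$ and $\eps+tg$. By de Bruijn's identity \cite{Barron}, the latter equals $\int_0^tvI(v)\,dv=\int_0^tJ(v)\,dv/v$. The points of $t\cV_0$ are $t/2$-separated and $\log N\ge c_0d$. Fano's inequality gives the claim, after increasing $s_0$ if necessary.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:global}]
By Chernoff's bound, more than $\alpha n/2\ge4s$ errors vanish with the stated probability. Condition on the errors, and fix $2s+1$ rows and at most $2s$ columns of $X$. Almost surely, the equations $X_iu=\eps_i$ on these rows have no nonzero solution $u$ supported on these columns. So every $s$-sparse $\beta\ne\beta^0$ has at most $2s$ zero residuals.
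\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:planted}]
The Cram\'er--Rao inequality gives $J(t)\ge t^2/(1+t^2)$ for all $t$. Let $t\le1$, and write $f_t=f_{(1)}+f_{(2)}$, where $f_{(1)}$ is $1-\alpha$ times the $N(0,1+t^2)$ density and $f_{(2)}$ is $\alpha$ times the $N(0,t^2)$ density. Gaussian integration gives
\[
t^2\int\frac{(f_{(1)}')^2}{f_{(1)}}\le t^2,\qquad
t^2\int\frac{(f_{(2)}')^2}{f_{(2)}}=\alpha,\qquad
t^2\int\frac{(f_{(2)}')^2}{f_{(1)}}\le\frac{C\alpha^2}{t}.
\]
Hence $J(t)\le C(t^2+\min(\alpha,\alpha^2/t))$. On $[t,2t]$ both derivatives are negative, so $|f_t'|\ge c\alpha/t^2$, while $f_t\le1+\alpha/t$. This gives $J(t)\ge c\alpha^2/(\alpha+t)$. The infimum is of the order of the value at $t=\alpha^{2/3}$. Finally, $I(t/2)/I(t)=4J(t/2)/J(t)\le C$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:planted}]
For i), put $x=d/n\le1$, so that $\alpha^2\le(cx)^{3/2}$, and take $t=c_1\sqrt x$. By Lemma \ref{lem:planted}, $J(t)\le C(c_1^2+c^{3/2}/c_1)\,x$. Choose first $c_1$ and then $c$ small, and apply Theorem \ref{thm:lower}. For ii), Lemma \ref{lem:planted} shows that \eqref{cond} holds.
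\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:integer}]
Let $1\le t\le\sigma$, $\nu=\sigma^2/(\sigma^2+t^2)$ and $v^2=\nu t^2\ge t^2/2$. Completing the square and applying Poisson summation, we find
\[
f_t(x)\propto e^{-x^2/(2(\sigma^2+t^2))}\,\vartheta(\nu x),\qquad
\vartheta(y)=1+2\sum_{j\ge1}e^{-2\pi^2j^2v^2}\cos(2\pi jy).
\]
Here $\vartheta\ge1/2$ and $|\vartheta'|\le Ce^{-\pi^2t^2}$. The second moment of $f_t$ is at most $C\sigma^2$. Therefore $I(t)\le C(\sigma^{-2}+e^{-2\pi^2t^2})$. At $t^2=1+\log\sigma$ this gives $J(t)\le C\sigma^{-2}\log\sigma$, and Theorem \ref{thm:lower} applies.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Barbier} J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{Proc. Natl. Acad. Sci. USA} 116, 2019.
\bibitem{Barron} A. R. Barron. Entropy and the central limit theorem. \emph{Ann. Probab.} 14, 1986.
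\bibitem{BBEY} D. Bean, P. J. Bickel, N. El Karoui and B. Yu. Optimal M-estimation in high-dimensional regression. \emph{Proc. Natl. Acad. Sci. USA} 110, 2013.
\bibitem{BCM} D. Bertsimas, M. S. Copenhaver and R. Mazumder. The trimmed Lasso: sparsity and robustness. arXiv:1708.04527, 2017.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CM} M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.} 50, 2022.
\bibitem{CG} F. Cheng and Y. Geng. Higher order derivatives in Costa's entropy power inequality. \emph{IEEE Trans. Inform. Theory} 61, 2015.
\bibitem{CS} S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.
\bibitem{DGKLP} I. Diakonikolas, C. Gao, D. M. Kane, J. Lafferty and A. Pensia. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665, 2025.
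\bibitem{EvdG} A. Elsener and S. van de Geer. Sharp oracle inequalities for stationary points of nonconvex penalized M-estimators. arXiv:1802.09733, 2018.
\bibitem{FKXS} O. Y. Feng, Y.-C. Kao, M. Xu and R. J. Samworth. Optimal convex M-estimation via score matching. arXiv:2403.16688, 2024.
\bibitem{GLPV} S. Gupta, J. C. H. Lee, E. Price and P. Valiant. Finite-sample maximum likelihood estimation of location. \emph{NeurIPS}, 2022.
\bibitem{Huber} P. J. Huber. \emph{Robust Statistics}. Wiley, 1981.
\bibitem{LNW} M. Ledoux, C. Nair and Y. N. Wang. Log-convexity of Fisher information along heat flow. Preprint, 2021.
\bibitem{Loh} P.-L. Loh. Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. \emph{Ann. Statist.} 45, 2017.
\bibitem{LW} P.-L. Loh and M. J. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. \emph{J. Mach. Learn. Res.} 16, 2015.
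\bibitem{Massart} P. Massart. \emph{Concentration Inequalities and Model Selection}. Springer, 2007.
\bibitem{MBM} S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.} 46, 2018.
\bibitem{MS} A. Montanari and B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.
\bibitem{vdG} S. van de Geer. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.
\bibitem{Zhang} T. Zhang. Analysis of multi-stage convex relaxation for sparse regularization. \emph{J. Mach. Learn. Res.} 11, 2010.
\bibitem{ZWJ} Y. Zhang, M. J. Wainwright and M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.} 11, 2017.
\end{thebibliography}

\end{document}
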